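# The strength of an inductive bias is the price of interpolation, even with feature learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aerni et al. (2023) proved that small filters make it harmful for convolutional kernels to interpolate noise, and left open whether this persists when features are learned. We answer the question with an exact law for convolutional ReLU networks of any depth. All layers are trained to minimum weight norm, and the input is large relative to the filters and inner layers. The law says that the excess risk of the interpolator equals the noise variance times the decay exponent of the architecture's noiseless learning curve. With one hidden layer, it yields tight rates and a phase transition in the filter size: interpolation is either polynomially worse than weight decay, or minimax optimal up to logarithms and polynomially better than every kernel method. It also shows that a fixed filter size prevents consistency at every depth, and that a second hidden layer acts as a strong inductive bias at every filter size.

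## 1 Introduction

Overparameterized models can fit noisy labels exactly and still predict about as well as their regularized versions (Bartlett et al., 2020; Muthukumar et al., 2020). Building on Donhauser et al. (2022), Aerni et al. (2023) proposed that such *harmless interpolation* requires a weak inductive bias. They proved this for convolutional kernels, observed the same trend in trained networks, and posed the case of feature learning as an open problem.

There are two obstacles. First, a trained network chooses its features by looking at the noise that it then fits. The estimator has no closed form, and beyond one hidden layer the induced penalty need not be convex. Second, "strength" has so far meant a parameter of a particular example, such as a filter size, which does not let one compare different architectures.

In this paper, we attach to an architecture a noiseless learning curve $\kappa(n)$, and measure the strength of its inductive bias by how fast this curve decays. For minimum-norm interpolators of labels with noise variance $\sigma^2$, we prove

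$$\text{excess risk}\;\approx\;\sigma^2\cdot\Big(-\frac{\mathrm d\log\kappa(n)}{\mathrm d\log n}\Big).$$

In particular,

- we establish this law non-asymptotically, for every depth and for a class of input distributions that allows dependent coordinates (Theorem 1).
- we derive tight rates for one hidden layer and locate the transition between harmless and harmful interpolation (Theorem 2).
- we show that, on average over logarithmic sample size, a fixed filter size $q$ costs at least $2\sigma^2/(q-1)$ at any depth and exactly $3\sigma^2/(q-1)$ with one hidden layer. With more hidden layers, no filter size makes the cost decay polynomially (Theorem 3).

The law does not say that a faster learning curve is bad. It says that an architecture which learns clean data faster loses correspondingly more when it is trained to fit noise.

## 2 Related work

We discuss three groups of results and why they do not determine the risk of a trained convolutional network.

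**Fixed features.** The risk of ridge and ridgeless regression has a deterministic equivalent built from an effective ridge $\kappa$ (Hastie et al., 2022; Cheng & Montanari, 2024; Misiakiewicz & Saeed, 2024). For fixed features, our law is a rewriting of that equivalent. It is implicit in Simon et al. (2023) and in the power-law prediction of Mallinar et al. (2022). Convolutional kernels are analyzed by Misiakiewicz & Mei (2022) and Aerni et al. (2023). All of these results require features that are independent of the labels.

**Non-Euclidean interpolators.** For linear models, risk bounds are known for $\ell_p$ and general norms (Koehler et al., 2021; Donhauser et al., 2022). Recent work covers non-Gaussian designs (Kur & Bizeul, 2026; Barzilai & Shamir, 2026) and exact limits for Gaussian designs (Kur et al., 2026). These analyses need a convex penalty, together with design assumptions that the features of a ReLU network do not satisfy.

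**Interpolating networks.** Benign overfitting with feature learning has been proved for classification with nearly orthogonal samples (Frei et al., 2022; Cao et al., 2022). Tempered overfitting has been proved for univariate inputs (Kornowski et al., 2023; Joshi et al., 2024), and the former paper observes experimentally that the excess error decays inversely with dimension. Exact risks are available after one gradient step (Dandi et al., 2024) and for quadratic activations (Erba et al., 2025). We know of no earlier exact risk for deep ReLU interpolators, nor of tight filter-size rates for trained ReLU networks.

## 3 Theoretical results

### 3.1 Setting

**Data.** We observe $n$ i.i.d. pairs with $y_i=f^\star(x_i)+\epsilon_i$. The noise $\epsilon_i\sim\mathcal N(0,\sigma^2)$ is independent of $x_i\in\mathbb R^d$, and $d\le n\le d^\ell$. The input is centered and satisfies the log-Sobolev inequality $\mathrm{Ent}(g^2)\le2\mathbb E\|\nabla g\|^2$. Examples are $\mathcal N(0,I_d)$ and its centered 1-Lipschitz images, including the uniform distribution on $[-1,1]^d$.

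We use only one consequence of this assumption (Ledoux, 2001, Chapter 5). Every 1-Lipschitz function $F$ of any number of independent inputs satisfies

$$\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2/2}\quad\text{for all }t\in\mathbb R.\tag{1}$$

We write $\mathrm{Risk}(f)=\mathbb E_x(f(x)-f^\star(x))^2$.

**Networks.** Let $x_{(k,q)}\in\mathbb R^q$ be the cyclic patch starting at coordinate $k$. A network with $L\ge1$ hidden layers is

$$f(x)=b+\frac1{\sqrt d}\sum_{k=1}^d\langle a_k,h_\theta(x_{(k,q)})\rangle,\qquad h_\theta(z)=(W_L(\cdots(W_1z)_+\cdots)_+)_+ .\tag{2}$$

Here $\theta=(W_1,\dots,W_L)$, $W_l\in\mathbb R^{m_l\times m_{l-1}}$, $m_0=q$, and $A=(a_k)_k$. Thus the first layer has filter size $q$ and later layers have filter size one. The *inner* widths $m_1,\dots,m_{L-1}$ are prescribed, while $m_L$ is unconstrained. One channel of the last hidden layer depends on

$$p=m_{L-1}+\sum_{l<L}m_lm_{l-1}$$

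weights, so $p=q$ when $L=1$. We study

$$\hat f_0\in\operatorname{argmin}\Big\{\|A\|_F^2+\sum_l\|W_l\|_F^2\;:\;f(x_i)=y_i\text{ for all }i\Big\}.\tag{3}$$

By Carathéodory's theorem, every width $m_L\ge n+1$ gives the same minimum. Our results therefore apply at each such width, and a minimizer exists whenever an interpolator does.

Let $\mathcal W$ be the set of $\theta$ with $\|W_l\|_F\le1$ for all $l$. Let $\|f\|_{\mathcal W}$ be the infimum of $\|A\|_F$ over representations of $f$ with $\theta\in\mathcal W$. By homogeneity and the AM–GM inequality, the least cost of $f$ in (3) is $(L+1)\|f\|_{\mathcal W}^{2/(L+1)}$. Hence $\hat f_0$ minimizes $\|\cdot\|_{\mathcal W}$.

**Ground truth.** We assume that $f^\star$ has the form (2) with hidden weight matrices of Frobenius norm at most one, $\|A\|_F\le R$, and inner widths at most $\varpi m_l$. If $L=1$ we set $\varpi=0$. If $f^\star=0$ we may take $R=\varpi=0$.

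**Strength of the inductive bias.** For $\theta\in\mathcal W$, define the feature vector

$$\phi_\theta(x)=d^{-1/2}\big(h_\theta(x_{(k,q)})-\mathbb Eh_\theta(x_{(k,q)})\big)_{k\le d}.$$

Its covariance has eigenvalues $s_1\ge s_2\ge\cdots$, whose sum is at most one because $\mathrm{Cov}(x)\preceq I$. Let $\kappa_\theta(n)$ be the positive solution of

$$\sum_j\frac{s_j}{\kappa+ns_j}=1,$$

or zero if there is none. Up to a small error, $\kappa_\theta(n)$ is the test error after $n$ *noiseless* samples when the features are known and the readout is standard Gaussian (Lemma 4). We define the learning curve of the architecture and its exponent by

$$\kappa(n)=\sup_{\theta\in\mathcal W}\kappa_\theta(n),\qquad S_t(n)=\frac1t\log\frac{\kappa(n)}{\kappa(e^tn)}\quad(t\ne0).$$

Neither quantity involves the training data.

### 3.2 Main result

Throughout, $d$ is sufficiently large. Constants depend only on $\ell$ and $L$, and in Theorem 2 also on $\beta$ and $\rho$.

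**Theorem 1 (Price of interpolation).** *There is a constant $C$ for which the following holds. Let*

$$\Delta=\Big(\frac{pq}d\Big)^{1/6}+\Big(\frac R{\sigma\sqrt n}\Big)^{2/(L+1)}+\varpi,\qquad t=\sqrt\Delta,\qquad\mathcal E=\Big(\frac{\log d}{\kappa(n)}\Big)^C\sqrt\Delta .$$

*If $\mathcal E\le1$, then with probability at least $1-1/d$ an interpolator exists, and every minimizer of (3) satisfies*

$$S_t(n)-\mathcal E\;\le\;\frac{\mathrm{Risk}(\hat f_0)}{\sigma^2}\;\le\;S_{-t}(n)+\mathcal E .$$

The two bounds are the forward and backward difference quotients of $-\log\kappa$ in $\log n$. Since $S_{-t}(n)=S_t(e^{-t}n)$, they are the same curve shifted by $t$. We keep both because a supremum over a nonconvex family of features can have kinks.

### 3.3 Filter size and depth

We first take one hidden layer and polynomial scalings as in Aerni et al. (2023). Let $\mathcal F_R$ be the set of networks with $\theta\in\mathcal W$ and $\|A\|_F\le R$.

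**Theorem 2 (Rates with trained filters).** *Let $L=1$, $x\sim\mathcal N(0,I_d)$, $n=\lfloor d^\ell\rfloor$, $q=\lfloor d^\beta\rfloor$ and $R=\sigma\sqrt n\,d^{-\rho}$, where $0<\beta<1/8$ and $0<\rho<\ell-1$. Define*

$$v=\operatorname{dist}\big(\ell-1,\{0,\beta,3\beta,5\beta,\dots\}\big).$$

*For each $f^\star\in\mathcal F_R$, statements (a) and (b) hold with probability at least $1-1/d$.*

*(a) $\mathrm{Risk}(\hat f_0)\lesssim\sigma^2(d^{-v}+d^{-\rho}\log^Cd)$. If $v<\rho$, then $\mathrm{Risk}(\hat f_0)\asymp\sigma^2d^{-v}$.*

*(b) For a suitable constant $C'$, every minimizer of the mean squared training error plus $C'\sigma n^{-1/2}(\|A\|_F^2+\|W_1\|_F^2)$ has risk $O(\sigma^2d^{-\rho})$ and training error $(1+o(1))\sigma^2$.*

*Furthermore:*

*(c) For every estimator, some $f^\star\in\mathcal F_R$ gives risk $\gtrsim\sigma^2d^{-\rho}$ with probability at least $1/2$.*

*(d) Suppose an estimator's output lies in a space of dimension $n+1$ determined by the inputs alone, as in kernel regression with any kernel. Then some $f^\star\in\mathcal F_R$ gives expected risk $\gtrsim\sigma^2d^{-\rho}\cdot d^{\ell-1-\rho}$.*

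**Phase transition in the filter size.** Up to logarithms, the worst-case risk of $\hat f_0$ over $\mathcal F_R$ is $\sigma^2d^{-\min\{v,\rho\}}$.

- If $v<\rho$, interpolation is *harmful*: it is polynomially worse than weight decay for every ground truth. Since $v\le\beta$, this includes all small filters $\beta<\rho$.
- If $v\ge\rho$, interpolation is *harmless*: it is minimax optimal up to logarithms. By (d), no kernel method attains this rate.

For example, $R^2=\sigma^2d$ admits signals as large as the noise and corresponds to $\rho=(\ell-1)/2$. Within the range of the theorem, interpolation is then harmless exactly when $\beta\ge\beta^*=3(\ell-1)/2$, apart from the isolated value $\beta=(\ell-1)/2$.

The exponent $v$ is the multiple-descent exponent of Aerni et al., except that the ReLU has no odd Hermite components above degree one. Their second conclusion does not carry over at the level of rates: by (b), the optimal rate can always be attained without fitting noise.

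We next vary the depth. Let $M_n$ be a median of $\mathrm{Risk}(\hat f_0)/\sigma^2$ at sample size $n$, for any measurable choice of minimizer. Put $P(\alpha)=\sum_{d\le n\le\alpha d}M_n/n$, so that $P(\alpha)/\log\alpha$ is the average risk over logarithmic sample size.

**Theorem 3 (Small filters and deep networks).** *Let $x\sim\mathcal N(0,I_d)$, $f^\star=0$, $q\ge2$ and $pq\le\sqrt d$, and let all inner widths be at least 4. There is $c>0$ such that the following hold for $3\le\alpha\le d^c$, where only $C_q$ depends on $q$.*

*(a) For every $L$, we have $P(\alpha)\ge\frac2{q-1}\log\alpha-C_q$.*

*(b) For $L=1$, we have $\big|P(\alpha)-\frac3{q-1}\log\alpha\big|\le C_q$. Moreover, $P(\alpha)\le C$ if $q\ge\alpha$.*

*(c) For $L\ge2$ and every filter size, we have $P(\alpha)\ge\log\log\alpha-C$.*

By (a), an interpolator with a fixed filter size does not learn even the zero function as $n/d$ grows. By (b), large filters remove this problem for one hidden layer. By (c), deeper networks admit no bound $M_n\lesssim\log^{-1-\delta}(2n/d)$ with $\delta>0$, let alone a polynomial one, at any filter size. The reason is that norm-bounded inner layers have few directions of large variance. This is related to the bottleneck bias described by Jacot (2023).

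## 4 Proof of the main result

The proof has two parts. Section 4.1 controls ridge regression simultaneously over exponentially many feature maps. Section 4.2 shows that $\hat f_0$ is close to one of these ridge estimators, and that its feature map nearly maximizes $\kappa_\theta(n)$.

**Notation.** By scaling, let $\sigma=1$. Put

$$\kappa=\kappa(n),\qquad\lambda=(pq/d)^{1/6},\qquad\eta=\sqrt{q\log d/d}\le\lambda^3\sqrt{\log d}.$$

The symbol $\tilde O$ hides a constant power of $(\log d)/\kappa$. Taking $C$ large in Theorem 1 makes every term $\tilde O(\sqrt\Delta)$ below smaller than $\kappa/10$. "With high probability" means with probability $1-O(d^{-2})$. For a function $g$, we write $\|g\|$ and $\|g\|_n$ for its population and empirical $L^2$ norms.

A *channel* is an element $\omega=(W_1,\dots,W_{L-1},w^\top)$ of $\mathcal W$ whose last layer has a single row. Then $\phi_\omega(x)\in\mathbb R^d$. For every $\theta\in\mathcal W$, the map $\phi_\theta$ is centered and $\sqrt{q/d}$-Lipschitz, with $\mathbb E\|\phi_\theta\|^2\le1$. Define

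$$\|g\|_{\mathcal A}=\inf\Big\{\sum_j\|v_j\|:\ g=b+\sum_j\langle v_j,\phi_{\omega_j}\rangle,\ \omega_j\text{ channels}\Big\}.$$

This is a seminorm, and $\|g\|_{\mathcal A}\le\|g\|_{\mathcal W}$ by Cauchy–Schwarz.

### 4.1 Uniform bounds over feature maps

The first two lemmas are proved in Appendix A.

**Lemma 1 (Channels).** *With high probability, for all channels $\omega$, all $r\le n$, and all $u\in\mathbb R^n$ with at most $r$ nonzero entries,*

$$\Big\|\sum_iu_i\phi_\omega(x_i)\Big\|^2\lesssim(1+r\eta^2)\|u\|^2.$$

*For $u=(1,\dots,1)$ and $u=\epsilon$, the left side is $O(\|u\|^2)$.*

**Lemma 2 (Lower isometry).** *With high probability, every $g$ with $\|g\|_{\mathcal A}<\infty$ satisfies*

$$|\mathbb Eg|\le\|g\|_n+O(\|g\|_{\mathcal A}/\sqrt n)\qquad\text{and}\qquad\|g\|^2\lesssim\|g\|_n^2+\frac{\log^2d}n\|g\|_{\mathcal A}^2 .$$

Next, let $s$ be a finite non-increasing positive sequence with sum at most 2, padded with zeros. Put

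$$\Lambda(z)=z-\sum_j\frac{zs_j}{z+ns_j}\quad(z>0),\qquad\Lambda(0)=0.$$

For $r\in[0,1]$, let $\bar\kappa(r)$ be the largest solution of $\Lambda(z)=r$, and write $\kappa_s=\bar\kappa(0)$. If $\kappa_s>0$, define

$$\gamma_s=\sum_j\frac{ns_j^2}{(\kappa_s+ns_j)^2},\qquad V_s=\frac{\gamma_s}{1-\gamma_s}.$$

For the spectrum of $\phi_\theta$, these quantities are $\kappa_\theta=\kappa_\theta(n)$, $\gamma_\theta$ and $V_\theta$. The remaining lemmas are proved in Appendix B.

**Lemma 3 (Fixed point).**

*(a) The function $\bar\kappa$ is concave and increasing, $r\le\bar\kappa(r)\le3$, $\bar\kappa^2$ is 6-Lipschitz, and $|\bar\kappa''|\lesssim\bar\kappa^{-4}$.*

*(b) If $\kappa_s>0$, then $V_s=\bar\kappa'(0)-1=-\partial\log\kappa_s/\partial\log n$. Also $1+V_s\le3/\kappa_s$ and $|\partial V_s/\partial\log n|\lesssim\kappa_s^{-3}$.*

*(c) If $\|s-s'\|_1\le\delta\le1$, then $|\kappa_s^2-\kappa_{s'}^2|\le6\delta$ and $|V_s-V_{s'}|\lesssim\delta/\min\{\kappa_s,\kappa_{s'}\}^4$.*

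*(d) We have $ns_{2n}\le\kappa_s\le2\sum_{j>n/2}s_j$ and $\sum_{j>n}s_j\ge\kappa_s^2/4$.*

Call $\phi:\mathbb R^d\to\mathbb R^N$ *admissible* if it is $2\sqrt{q/d}$-Lipschitz and

$$\|\mathbb E\phi\|^2\le d^{-1/2},\qquad\mathbb E\|\phi\|^2\le2,\qquad\|\langle a,\phi\rangle\|_{\mathcal A}\le2\|a\|\ \text{ for all }a.$$

Let $\Sigma=\mathbb E\phi\phi^\top$ have spectrum $s$, and let $\Phi$ have rows $\phi_i=\phi(x_i)$. Define

$$Q_r=r(\Phi^\top\Phi+r)^{-1},\qquad G_r=(\Phi\Phi^\top+r)^{-1},\qquad\tau(r)=r+\operatorname{tr}(\Sigma Q_r),$$

where $Q_0$ is the projection onto $\ker\Phi$. Thus $\tau(0)$ is the mean test error of noiseless minimum-norm interpolation of $\langle a,\phi\rangle$ for $a\sim\mathcal N(0,I)$.

**Lemma 4 (One feature map).** *Fix an admissible $\phi$. Each statement holds with high probability.*

*(a) For fixed $r\in[C\eta,1/2]$, we have $\tau(r)^2=\bar\kappa(r)^2+O(\eta)$, and $1/[G_r]_{ii}=\tau(r)+O(\eta)$ for all $i$.*

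*(b) If $\mathbb E\phi=0$ and $\kappa_s\ge\kappa/2$, then $G_0$ exists, $\tau(0)=\kappa_s+\tilde O(\eta)$, and $\epsilon^\top G_0\epsilon=n/\kappa_s+\tilde O(n\eta)$.*

**Lemma 5 (Many feature maps).** *Fix a family of $\exp(O(n\lambda^4\log d))$ admissible maps. For each of them, let $a_\lambda$ minimize $J(a)=\|a\|^2+\|\Phi a-\epsilon\|^2/\lambda$. With high probability, every map in the family satisfies:*

*(a) $J(a_\lambda)/n\ge1/(\bar\kappa(\lambda)+\lambda)-\tilde O(\lambda)$.*

*(b) $\bar\kappa'(2\lambda)-\tilde O(\lambda)\le1+\|\langle a_\lambda,\phi\rangle\|^2\le\bar\kappa'(\lambda/2)+\tilde O(\lambda)$.*

*(c) $\|\langle a-a_\lambda,\phi\rangle\|^2\le\tilde O(1/n)\,(J(a)-J(a_\lambda))$ for all $a$.*

### 4.2 Proof of Theorem 1

Steps 1–3 prove the following proposition, which we also use for Theorem 2.

**Proposition 1.** *If $\mathcal E\le1$, then with high probability an interpolator exists, and for every minimizer $\hat f_0$ there is $\theta\in\mathcal W$ with*

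$$\kappa_\theta\ge\kappa-\tilde O(\Delta)\qquad\text{and}\qquad\sqrt{\mathrm{Risk}(\hat f_0)}=\sqrt{V_\theta}+\tilde O(\sqrt\Delta).$$

**Step 1: The norm of the interpolator.** Choose $\theta_0\in\mathcal W$ with $\kappa_{\theta_0}\ge\kappa-\lambda$. We first make room for $f^\star$.

Deleting an inner neuron changes $h_{\theta_0}(x_{(k,q)})$ in $L^2$ by at most the product of the norms of its incoming and outgoing weights. In each layer these products sum to at most one. In each inner layer, delete as many neurons as $f^\star$ uses, choosing those with the smallest products. This changes $\phi_{\theta_0}$ by at most $L\varpi$ in $L^2$. The covariance then changes by at most $2L\varpi$ in trace norm, and so does the spectrum in $\ell_1$. By Lemma 3(c), the pruned weights $\theta_1$ satisfy $\kappa_{\theta_1}\ge\kappa-\tilde O(\Delta)$.

Lemma 4(b) gives a network with hidden weights $\theta_1$ that interpolates $\epsilon$ and has $\|A\|_F^2\le n/\kappa+\tilde O(n\Delta)$. Placing it side by side with $f^\star$ gives an interpolator of the labels within the prescribed widths. The costs in (3) add, and $\kappa\le1$, so

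$$\|\hat f_0\|_{\mathcal W}^2\le\big(n/\kappa+\tilde O(n\Delta)\big)(1+\Delta)^{L+1}=n/\kappa+\tilde O(n\Delta).\tag{4}$$

**Step 2: Compressing the learned features.** We use Maurey's sampling argument (Pisier, 1981). Write $\hat f_0=\hat b+\sum_j\langle v_j,\phi_{\omega_j}\rangle$, where the channels share their inner layers and $B=\sum_j\|v_j\|\le\|\hat f_0\|_{\mathcal W}$. Draw $M=\lceil nq/(d\lambda^2)\rceil$ indices independently with probabilities $\|v_j\|/B$, and set

$$f'=\hat b+\frac BM\sum_{j\text{ drawn}}\Big\langle\frac{v_j}{\|v_j\|},\phi_{\omega_j}\Big\rangle .$$

For a unit vector $v$, inequality (1) gives $\|\langle v,\phi_\omega\rangle\|^2\le q/d$. Lemma 1 with $r=n$ gives $\|\langle v,\phi_\omega\rangle\|_n^2\lesssim\eta^2$. Hence some draw satisfies

$$\|f'-\hat f_0\|^2+\|f'-\hat f_0\|_n^2=\tilde O(\lambda^2).\tag{5}$$

The network $f'$ has hidden weights $\theta\in\mathcal W$ with last-layer rows $w_j/\sqrt M$, and its readout $A$ has norm $B$. Round the inner layers and each $w_j$ to fixed nets of the unit balls with mesh $d^{-C}$. This preserves (5). The rounded $\theta$ lies in a deterministic set of size

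$$\exp(O(Mp\log d))=\exp(O(n\lambda^4\log d)).$$

Weight sharing is essential here: a channel is described by $p$ numbers but supplies $d$ features.

**Step 3: Comparison with ridge regression.** For each $\theta$ in this set, consider the admissible map

$$\phi=\big(\phi_\theta,\ d^{-1/4},\ (f^\star-\mathbb Ef^\star)/R\big),$$

omitting the last coordinate if $R=0$. Lemma 5 applies to this family. By interlacing, the spectra of $\phi$ and $\phi_\theta$ differ in $\ell_1$ by at most $d^{-1/2}+q/d=O(\lambda^3)$.

We have $f'-f^\star=\langle a,\phi\rangle$ with $a=(A,\ d^{1/4}(\hat b-\mathbb Ef^\star),\ -R)$. Lemma 2 gives $|\hat b-\mathbb Ef^\star|=\tilde O(1)$. Also $R^2\le n\Delta$ and $\sqrt d\le n\lambda$. Therefore (4) and (5) imply

$$J(a)/n\le1/\kappa+\tilde O(\Delta).\tag{6}$$

Together with Lemma 5(a), this gives $\bar\kappa(\lambda)\ge\kappa-\tilde O(\Delta)$. On the other hand, Lemma 3(a) and (c) give

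$$\bar\kappa(\lambda)^2\le\kappa_\theta^2+O(\lambda)\le\kappa^2+O(\lambda).$$

The first inequality proves $\kappa_\theta\ge\kappa-\tilde O(\Delta)$. The second, with Lemma 5(a) and (6), proves $J(a)-J(a_\lambda)=\tilde O(n\Delta)$.

Lemma 5(c) now yields $\|\langle a-a_\lambda,\phi\rangle\|^2=\tilde O(\Delta)$. Lemma 5(b) and Lemma 3 yield $\|\langle a_\lambda,\phi\rangle\|^2=V_\theta+\tilde O(\lambda)$. The triangle inequality and (5) prove Proposition 1.

**Step 4: Completing the proof.** Since $V_\theta=O(1/\kappa)$, we have $\mathrm{Risk}(\hat f_0)=V_\theta+\tilde O(t)$. By Lemma 3(b), $\kappa_\theta$ is 3-Lipschitz in $\log n$, so it stays above $\kappa/4$ on $[e^{-t}n,e^tn]$. Taylor's theorem and $\Delta=t^2$ give

$$\log\kappa(e^{\pm t}n)\ \ge\ \log\kappa_\theta(e^{\pm t}n)\ \ge\ \log\kappa(n)\mp tV_\theta-\tilde O(t^2).$$

The two signs say that $S_t(n)\le V_\theta+\tilde O(t)$ and $S_{-t}(n)\ge V_\theta-\tilde O(t)$. ∎

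## 5 Summary and outlook

To fit noise cheaply, a convolutional network selects the features whose noiseless learning curve is highest at the current sample size. Its excess risk is then determined by the slope of that curve. This proves the trend proposed by Aerni et al. (2023) for a class of feature-learning models, and identifies depth as a further source of harmful interpolation.

Our results concern global minimizers, use a readout without pooling, and require $pq\ll d$. We have not tried to optimize the range $\beta<1/8$ in Theorem 2. Pooled architectures, wide inner layers and the solutions reached by gradient descent are natural next cases.

## Appendix A: Uniform bounds for networks

### A.1 Proof of Lemma 1

Round each layer of a channel to a net of mesh $d^{-C}$. This gives a set $\Omega$ of $\exp(O(p\log d))$ channels. Moving each layer by $\delta$ changes $h_\omega(z)$ by at most $L\delta\|z\|$. With high probability, $\max_i\|x_i\|\le2\sqrt d$. Rounding errors are therefore below any prescribed power of $1/d$, both in $L^2$ and on the sample.

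Fix $\omega\in\Omega$ and a unit vector $u$, and let $Z=\|\sum_iu_i\phi_\omega(x_i)\|$. Then $\mathbb EZ^2\le1$, and $Z$ is $\sqrt{q/d}$-Lipschitz in the inputs. Taking a $1/2$-net on each support covers the $r$-sparse unit vectors with at most $(5n)^r$ points. By (1) and a union bound, $Z\lesssim1+\eta\sqrt{r+p}$ uniformly. Since $p\eta^2=\lambda^6\log d\le1$, the first claim follows. For the two specified vectors, condition on $\epsilon$ and take the union over $\Omega$ only. ∎

### A.2 Proof of Lemma 2

Bounds of this type appear in Srebro et al. (2010) and Haviv & Regev (2016). We combine a decomposition into levels with the PAC-Bayesian margin argument of Langford & Shawe-Taylor (2002).

The bound on $\mathbb Eg$ is Lemma 1 with $u=(1,\dots,1)$. It reduces the second claim to centered $g$. After scaling and rounding, we may assume that $g=\mathbb E_{(v,\omega)\sim\mu}\langle v,\phi_\omega\rangle$, where $\mu$ is finitely supported, $\|v\|\le1$ and $\omega\in\Omega$.

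**Regular points.** Let $U(x)=\mathbb E_\mu\langle v,\phi_\omega(x)\rangle^2$, and let $u_0=C_0\eta\le1$ for a large constant $C_0$. Call $x$ *regular* if $U(x)\le u_0^2$ and $\max_{\omega\in\Omega}\|\phi_\omega(x)\|\le2$.

By (1) and Jensen's inequality, $\mathbb E\exp(dU/(4q))\le2$. By (1) and a union bound, the second condition fails with probability at most $1/(nd^2)$. So a test point is irregular with probability at most $1/n$, and with high probability all training points meet the second condition.

If $r$ training points are irregular, Lemma 1 gives $ru_0^2\lesssim1+r\eta^2$. For large $C_0$, this forces $r\lesssim u_0^{-2}$.

**A randomized approximation.** Consider the levels $u=2^{-j}u_0\ge n^{-1/2}/2$, for $j\ge0$. Fix one level and put $M=\lceil u_0^2/(cu)^2\rceil$ for a small constant $c$. Draw $(v_j,\omega_j)\sim\mu$ and $z_j\sim\mathcal N(0,I_d)$ independently, and set

$$\tilde g=\frac1M\sum_{j\le M}\big\langle v_j+cu\sqrt M z_j,\ \phi_{\omega_j}\big\rangle .$$

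At a regular point, $\tilde g(x)$ has mean $g(x)$ and variance at most $5c^2u^2\le u^2/128$. Let $\bar g$ be the pointwise median of $C\log d$ independent copies of $\tilde g$. By Chebyshev's and Hoeffding's inequalities, $|\bar g(x)-g(x)|\le u/4$ with probability at least $1-1/n$ at each regular point.

As a prior, use the same construction with $v_j=0$ and $\omega_j$ uniform on $\Omega$. The Kullback–Leibler divergence from this prior is at most

$$C\log d\,\Big(M\log|\Omega|+\frac1{2c^2u^2}\Big)\lesssim\frac{\log d}{u^2},$$

because $u_0^2\,p\log d\lesssim1$.

**Transfer to the population.** For a fixed event, its probability $\mathbb P$ and its empirical frequency $\mathbb P_n$ satisfy $\mathbb E\exp(n\mathbb P/2-n\mathbb P_n)\le1$. By Markov's inequality and the Donsker–Varadhan formula, with probability $1-\delta$ all posteriors satisfy

$$\mathbb E_{\rm post}\mathbb P\le2\mathbb E_{\rm post}\mathbb P_n+2\big(\mathrm{KL}+\log(1/\delta)\big)/n .$$

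Apply this at each level to the event $|\bar g|\ge3u/4$, with $\delta=d^{-3}$. Accounting for irregular points gives, simultaneously for all $g$,

$$\mathbb P(|g|\ge u)\le2\mathbb P_n(|g|\ge u/2)+O\Big(\frac{\log d}{nu^2}\Big).$$

Multiply by $u^2$ and sum over the $O(\log d)$ levels. The result is $O(\|g\|_n^2+\log^2d/n)$. Values of $|g|$ below the lowest level contribute at most $1/n$ to $\|g\|^2$. By (1), so do values above $u_0$. ∎

## Appendix B: Ridge regression on admissible features

### B.1 Proof of Lemma 3

(a) The function $\Lambda$ is convex, $z-2\le\Lambda(z)\le z$, and $\Lambda'=1-\gamma$ with $\gamma(z)=\sum_jns_j^2/(z+ns_j)^2$. At $z=\bar\kappa(r)>0$, Cauchy–Schwarz gives

$$1=\Big(\frac rz+\sum_j\frac{s_j}{z+ns_j}\Big)^2\le3\Big(\frac r{z^2}+\sum_j\frac{s_j}{(z+ns_j)^2}\Big)=\frac{3(1-\gamma(z))}z.\tag{7}$$

Thus $\bar\kappa$ is the inverse of a convex increasing function, and $\bar\kappa'=1/(1-\gamma)\le3/\bar\kappa$. Finally, $\bar\kappa''=\gamma'(\bar\kappa)(\bar\kappa')^3$ and $|\gamma'(\bar\kappa)|\le2/\bar\kappa$.

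(b) Differentiating $\sum_js_j/(\kappa_s+ns_j)=1$ in $n$ gives the identity, and (7) gives $1+V_s\le3/\kappa_s$. The total derivative of $\gamma_s$ in $\log n$ is $O(1+V_s)$. Hence that of $V_s$ is $O((1+V_s)^3)$.

(c) Each summand of $\Lambda$ is 1-Lipschitz in $s_j$. So $\Lambda(\kappa_{s'})\le\delta$, which gives $\kappa_{s'}\le\bar\kappa(\delta)$. The first claim follows from (a) and symmetry.

For the second claim, assume $\kappa_s\le\kappa_{s'}$. The function $\gamma$ is $(2/\kappa_s)$-Lipschitz on $[\kappa_s,\infty)$, and each summand of $\gamma(z)$ is $(1/z)$-Lipschitz in $s_j$. So $|\gamma_s-\gamma_{s'}|\lesssim\delta/\kappa_s^2$, and (7) finishes the proof.

(d) At $z=ns_{2n}$, each of the first $2n$ terms of $\sum_js_j/(z+ns_j)$ is at least $1/(2n)$. At any $z$, the terms with $j\le n/2$ sum to at most $1/2$. These facts give the two bounds on $\kappa_s$. With $u=\kappa_s/n$,

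$$\sum_{j>n}\frac{s_j}u\ge\sum_{j>n}\frac{s_j}{s_j+u}=\sum_{j\le n}\frac u{s_j+u}\ge\frac{n^2u}{\sum_js_j+\kappa_s}\ge\frac{n^2u}4.\qquad∎$$

### B.2 Proof of Lemma 4

This is the classical leave-one-out argument, with Lipschitz concentration used as in Louart et al. (2018).

For a fixed matrix $0\preceq H\preceq I$, apply (1) to $\|H^{1/2}\phi\|$. With probability $1-d^{-C}$ this gives

$$\phi^\top H\phi=\operatorname{tr}(H\Sigma)+O(\eta).\tag{8}$$

Symmetrizing and splitting into positive and negative parts extends (8) to each fixed $H$ with $\|H\|\le1$. Also $\|\Sigma\|\le4q/d+d^{-1/2}=O(\eta)$.

Write $Q=Q_r$ and $\tau=\tau(r)$. In case (a), $\tau\ge r$. In case (b), $\tau\ge\sum_{j>n}s_j\ge\kappa_s^2/4$. So in both cases $\tau\ge C\eta$ with $C$ large.

Let $Q^{(i)}$ be defined without sample $i$, and put $\tau_i=r+\phi_i^\top Q^{(i)}\phi_i$. The matrix $Q^{(i)}-Q$ has rank and norm at most one, so (8) gives $\tau_i=\tau+O(\eta)>0$. In particular, $G_r$ exists. The Schur complement and Sherman–Morrison formulas, and their limits as $r\to0$, give

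$$[G_r]_{ii}=\frac1{\tau_i},\qquad I-Q=\sum_i\frac{Q^{(i)}\phi_i\phi_i^\top}{\tau_i}.\tag{9}$$

Let $D_z=z\Sigma(z+n\Sigma)^{-1}$, so that $\|D_z\|\le z/n$. Apply (8) to $H=(n/z)D_zQ^{(i)}$ for $z$ in a grid of mesh $\eta^2$ in $[\eta,3]$. This matrix is $(1/\eta)$-Lipschitz in $z$, so the estimate also holds at $z=\tau$. With $D=D_\tau$, identity (9) gives

$$\operatorname{tr}D-\operatorname{tr}(DQ)=\sum_i\frac{\operatorname{tr}(\Sigma DQ)+O(\eta\tau/n)}{\tau+O(\eta)}=\frac n\tau\operatorname{tr}(\Sigma DQ)+O(\eta),$$

where we used $0\le\operatorname{tr}(\Sigma DQ)\le\tau^2/n$. Since $D+(n/\tau)\Sigma D=\Sigma$, this says

$$\Lambda(\tau)=r+O(\eta).$$

Part (a) follows from Lemma 3(a).

For (b), the same lemma gives $\tau\le\kappa_s+\tilde O(\eta)$. If $\tau<\kappa_s$, then (7) gives

$$-\frac{\Lambda(\tau)}\tau=(\kappa_s-\tau)\sum_j\frac{s_j}{(\tau+ns_j)(\kappa_s+ns_j)}\ge\frac{\kappa_s-\tau}3 .$$

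Hence $\tau=\kappa_s+\tilde O(\eta)$ and $\operatorname{tr}G_0=n/\kappa_s+\tilde O(n\eta)$.

For $i\ne j$, let $Q^{(ij)}$ omit both samples. The $2\times2$ Schur complement gives

$$|[G_0]_{ij}|\le\frac{|\phi_i^\top Q^{(ij)}\phi_j|}{\tau_i\tau_j}.$$

The numerator is $O(\eta)$ by (1), since $\phi_j$ is centered and $\|\phi_i\|=O(1)$. Therefore $\|G_0\|_F=\tilde O(n\eta)$.

Finally, for $H$ independent of $\epsilon$ and $u\ge1$, the Gaussian Hanson–Wright inequality states that

$$|\epsilon^\top H\epsilon-\operatorname{tr}H|\lesssim\|H\|_F\sqrt u+\|H\|u\quad\text{with probability at least }1-2e^{-u}.\tag{10}$$

Take $H=G_0$ and $u=2\log d$. ∎

### B.3 Proof of Lemma 5

Lemma 2 gives $\Sigma\preceq\tilde O(1/n)(\Phi^\top\Phi+I)$ for all admissible maps at once. For $r\le1$ we have $Q_r\preceq(\Phi^\top\Phi+I)^{-1}$, so

$$\|\Sigma^{1/2}Q_r\Sigma^{1/2}\|=\tilde O(1/n).\tag{11}$$

Since $J(a)-J(a_\lambda)=(a-a_\lambda)^\top Q_\lambda^{-1}(a-a_\lambda)$, this proves (c).

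**Concentration in the inputs.** Fix $r\in\{\lambda/2,\lambda,2\lambda\}$. Let $u=Cn\lambda^4\log d$, with $C$ large enough that failure probability $2e^{-u}$ permits a union bound over the family.

For symmetric $H$, the gradient of $\operatorname{tr}(HQ_r)$ in $\Phi$ is $-2\Phi(\Phi^\top\Phi+r)^{-1}HQ_r$. Its Frobenius norm is at most $\|H\|\sqrt{n/r}$. The matrix $\Phi$ is $2\lambda^3$-Lipschitz in the inputs. By (1), with probability at least $1-2e^{-u}$,

$$|\operatorname{tr}(HQ_r)-\mathbb E\operatorname{tr}(HQ_r)|=\tilde O(\|H\|n\lambda^4).\tag{12}$$

We use (12) twice.

- Take $H=I$. Since $\operatorname{tr}Q_\lambda=N-n+\lambda\operatorname{tr}G_\lambda$, the quantity $\operatorname{tr}G_\lambda/n$ is within $\tilde O(\lambda^3)$ of a deterministic number.
- Take for $H$ the part of $\Sigma$ with eigenvalues at most $1/(n\lambda^2)$. The remaining part has rank at most $2n\lambda^2$, so by (11) it contributes $\tilde O(\lambda^2)$ to $\tau(r)$. Thus $\tau(r)$ is within $\tilde O(\lambda^2)$ of a deterministic number.

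For each single map, these events intersect the event of Lemma 4(a). On that event, $|\tau(r)-\bar\kappa(r)|\lesssim\eta/r=\tilde O(\lambda^2)$ and $1/[G_\lambda]_{ii}\le\bar\kappa(\lambda)+\lambda$. This identifies the deterministic numbers. Hence, simultaneously over the family,

$$\tau(r)=\bar\kappa(r)+\tilde O(\lambda^2),\qquad\frac{\operatorname{tr}G_\lambda}n\ge\frac1{\bar\kappa(\lambda)+\lambda}-\tilde O(\lambda^3).\tag{13}$$

**Concentration in the noise.** For an $n\times n$ matrix $H$ and our choice of $u$, the error in (10) is $\tilde O(\|H\|n\lambda^2)$. We have $J(a_\lambda)=\epsilon^\top G_\lambda\epsilon$ and $\|G_\lambda\|\le1/\lambda$, which proves (a).

Next, $\|\langle a_\lambda,\phi\rangle\|^2=\epsilon^\top H\epsilon$ for $H=\lambda^{-2}\Phi Q_\lambda\Sigma Q_\lambda\Phi^\top$. Since $Q_\lambda\Phi^\top\Phi Q_\lambda\preceq\lambda Q_\lambda$, (11) gives $\|H\|=\tilde O(1/(n\lambda))$. So $\epsilon^\top H\epsilon=\operatorname{tr}H+\tilde O(\lambda)$.

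Direct differentiation shows that $1+\operatorname{tr}H=\tau'(\lambda)$ and that $\tau$ is concave. Hence

$$\frac{\tau(2\lambda)-\tau(\lambda)}\lambda\le1+\operatorname{tr}H\le\frac{\tau(\lambda)-\tau(\lambda/2)}{\lambda/2}.$$

Now (13) and the concavity of $\bar\kappa$ prove (b). ∎

## Appendix C: Proof of Theorem 2

Expand $(z)_+=\sum_ic_i\mathrm{He}_i(z)$ in normalized Hermite polynomials. For $i\ge1$, the coefficient $c_i$ is nonzero exactly when $i\in\{1,2,4,6,\dots\}$, and $\sum_iic_i^2=1/2$. Write $E_j=\sum_{i>j}c_i^2$.

Let $j<j'$ be the consecutive elements of $\{1,2,4,6,\dots\}$ with $(j-1)\beta\le\ell-1<(j'-1)\beta$. Put $D=dq^{j-1}$ and $D'=dq^{j'-1}$. Then $D\lesssim n=o(D')$, and

$$\frac Dn+\frac n{D'}\asymp d^{-v},\qquad\frac Dn\cdot\frac n{D'}\ge q^{-2}.\tag{14}$$

For $\theta\in\mathcal W$, let $T=\sum_m[\phi_\theta]_m\otimes[\phi_\theta]_m$, an operator on $L^2$ with nonzero spectrum $s$.

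### C.1 A lower bound on the learning curve

Let $\theta$ use all $2^q$ filters in $\{\pm q^{-1/2}\}^q$ with equal weights. The resulting decomposition of $T$ parallels the eigenvalue formula of Misiakiewicz & Mei (2022).

Decompose the centered version of $(\sum_iz_i/\sqrt q)_+$ as $\sum_{S\subseteq[q]}\psi_S$, where $\psi_S$ is odd in the coordinates in $S$ and even in the others. Put $\xi_i=\sum_{|S|=i}\|\psi_S\|^2$. Averaging over the signs of the filter removes all cross terms. So $T$ is an orthogonal sum of blocks $T_S$ indexed by $S\subseteq[d]$, with

$$t_S:=\operatorname{tr}T_S=\xi_{|S|}\,\frac{\#\{\text{patches containing }S\}}{d\binom q{|S|}} .$$

The squared coefficients of $\mathrm{He}_i(\sum_kz_k/\sqrt q)$ in the product Hermite basis are the multinomial probabilities of $i$ uniform draws from $[q]$. The set $S$ consists of the coordinates drawn an odd number of times. Since $j$ draws are distinct with probability $1-O(1/q)$, we have $\xi_j\gtrsim1$.

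If $|S|<j'$ after $i\ge j'$ draws, then one of the last $j'$ draws removed an element from a set of size at most $2j'$. This has probability at most $2j'^2/q$. Degrees above $q/2$ carry mass at most $1/q$. Thus

$$\sum_{j'\le i\le q/2}\xi_i\ge E_j-O(1/q).$$

Sets with $j'\le|S|\le q/2$ have $t_S\lesssim1/D'$. There are also $\gtrsim D$ sets of size $j$ that lie in an interval of length $q/2$, and each has $t_S\gtrsim1/D\gtrsim1/n$. The rank of $T$ is $\gtrsim D'$, so $\kappa_\theta>0$, and

$$1\ge\sum_S\frac{t_S}{\kappa_\theta+nt_S}\ge\frac{cD}n+\frac{E_j-C/q}{\kappa_\theta+Cn/D'} .$$

It follows that

$$\kappa(n)\ge E_j\Big(1+\frac{cD}n\Big)-C\Big(\frac n{D'}+\frac1q\Big).\tag{15}$$

Without the term $cD/n$, this argument does not use $D\lesssim n$.

### C.2 The interpolator

By (15), $\kappa(n)\asymp1$. We have $\Delta\asymp d^{-(1-2\beta)/6}+d^{-\rho}$, and $(1-2\beta)/6>\beta\ge v$ because $\beta<1/8$. Let $\theta$ be given by Proposition 1. Lemma 3(b) gives $V_\theta\asymp\gamma_\theta$, so it suffices to bound $\gamma_\theta$.

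Let $\Pi$ project onto the span of the polynomials of degree at most $j$ that depend on a single patch. Its rank is $O(D)$, and $\operatorname{tr}((I-\Pi)T)\le E_j$. Define

$$F=\kappa_\theta T(\kappa_\theta+nT)^{-1},\qquad\Gamma=nT^2(\kappa_\theta+nT)^{-2}.$$

Then $\operatorname{tr}F=\kappa_\theta$, $\operatorname{tr}\Gamma=\gamma_\theta$, and $\|F\|_F^2=\kappa_\theta^2\gamma_\theta/n$.

**Upper bound.** The operator $F+\kappa_\theta\Gamma$ is bounded above both by $T$ and by $2\kappa_\theta/n$. Splitting its trace along $\Pi$ gives

$$\kappa_\theta(1+\gamma_\theta)\le E_j+O(D/n).$$

With (14), (15) and $\kappa_\theta\ge\kappa(n)-\tilde O(\Delta)$, this yields $\gamma_\theta\lesssim d^{-v}+\tilde O(\Delta)$. The first claim of (a) follows.

**Lower bound.** Let $v<\rho$, so that $\tilde O(\Delta)=o(d^{-v})$. Split $\operatorname{tr}F$ along $\Pi$, and also along the corresponding projection for degree $j'$. Cauchy–Schwarz gives

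$$\kappa_\theta\le E_j+O\big(\sqrt{\gamma_\theta D/n}\big),\qquad\kappa_\theta\le E_{j'}+O\big(\sqrt{\gamma_\theta D'/n}\big).$$

Since $\kappa_\theta\ge E_j-o(1)$ and $E_j>E_{j'}$, the second inequality gives $\gamma_\theta\gtrsim n/D'$.

If $D/n$ exceeds a large multiple of $n/D'$, then (14) and (15) give $\kappa_\theta-E_j\gtrsim D/n$. The first inequality then gives $\gamma_\theta\gtrsim D/n$. In all cases $\gamma_\theta\gtrsim d^{-v}$, which completes (a).

### C.3 Weight decay

For $L=1$ we have $\|\cdot\|_{\mathcal W}=\|\cdot\|_{\mathcal A}$. Let $\hat f$ be a minimizer and $g=\hat f-f^\star$. Comparing objective values gives

$$\|g\|_n^2+\frac{2C'}{\sqrt n}\|\hat f\|_{\mathcal A}\le\frac2n\sum_i\epsilon_ig(x_i)+\frac{2C'R}{\sqrt n}.$$

Bound the contribution of $g-\mathbb Eg$ to the sum by Lemma 1. Bound that of $\mathbb Eg$ by Lemma 2 and $|\sum_i\epsilon_i|\lesssim\sqrt{n\log d}$. The first term on the right is then at most

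$$\frac12\|g\|_n^2+\frac{C\log d}n+\frac{C(\|\hat f\|_{\mathcal A}+R)}{\sqrt n}.$$

With $C'=C$, we obtain $\|g\|_n^2+\|g\|_{\mathcal A}/\sqrt n\lesssim d^{-\rho}$. Lemma 2 gives $\|g\|^2\lesssim d^{-\rho}$. The training error is $\|\epsilon-g\|_n^2=1+o(1)$, which proves (b).

### C.4 Lower bounds for other estimators

Draw $m=\lceil2n/d\rceil$ filters $w_a$ uniformly from $\{\pm q^{-1/2}\}^q$, and consider their $md$ cyclic shifts in $\mathbb R^d$. The inner product of two different ones is $1/q$ times a sum of at most $q$ independent signs. By Hoeffding's inequality, some draw makes all these inner products at most $q^{-1/3}$ in absolute value.

For a large even constant $i$, the Gram matrix of the functions $\mathrm{He}_i(w_a^\top x_{(k,q)})$ is then at least $I/2$, by diagonal dominance. Different Hermite degrees are orthogonal. Hence the centered versions $\psi_{a,k}$ of $(w_a^\top x_{(k,q)})_+$ have Gram matrix at least $cI$.

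For (c), take the first $m'=\lfloor d^{\ell-1-\rho}\rfloor$ filters. Their functions $\psi_{a,k}$ span a space of dimension $N=m'd\asymp nd^{-\rho}$, in which $\|f\|_{\mathcal W}\lesssim\sqrt N\|f\|$. For small $c'$, the ball of squared $L^2$ radius $\delta^2=c'N/n$ in this space lies in $\mathcal F_R$. It contains $2^N$ points that are $\delta/2$-separated. The corresponding data distributions have pairwise divergence at most $2c'N$. Fano's inequality proves (c).

For (d), we use the standard dimension argument (see Kamath et al., 2020). Each $R\psi_{a,k}/\sqrt d$ lies in $\mathcal F_R$. For any space $E$ of dimension $n+1$,

$$\sum_{a,k}\operatorname{dist}(\psi_{a,k},E)^2\ge c(md-n-1)\gtrsim md.$$

Averaging over the inputs and over $(a,k)$ gives a ground truth with expected risk $\gtrsim R^2/d\asymp d^{\ell-1-2\rho}$. ∎

## Appendix D: Proof of Theorem 3

We use the following fact (Bach, 2017, Appendix D). On $\mathbb S^{q-1}$, the integral operator with kernel $(w^\top z)_+$ acts as a scalar on the spherical harmonics of degree $k$, a space of dimension $\asymp_qk^{q-2}$. The scalar has modulus $\asymp_qk^{-(q+2)/2}$ for even $k\ge2$, and vanishes for odd $k\ge3$.

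**Lower bounds on $\kappa$.** Let $L=1$ and let the filters be uniform on the sphere. The norm and direction of a Gaussian patch are independent. So the operator of a single patch has $i$-th eigenvalue $\asymp_qi^{-1-3/(q-1)}$, and by interlacing this remains true after centering. Finitely many filters approximate this operator arbitrarily well in trace norm.

Keep only $\lfloor d/q\rfloor$ disjoint patches, whose centered features are mutually orthogonal. Then $s_{2n}\gtrsim_qd^{-1}(n/d)^{-1-3/(q-1)}$, and Lemma 3(d) gives

$$\kappa(\alpha d)\gtrsim_q\alpha^{-3/(q-1)}.\tag{16}$$

Every architecture in the theorem contains, up to a constant factor, the features with $L=1$ and $q=2$: pass $(\pm z_1)_+$ and $(\pm z_2)_+$ through the inner layers. Hence $\kappa(\alpha d)\gtrsim\alpha^{-3}$ for all $\alpha\ge1$, uniformly in $q$ and in the widths.

**Integrating the law.** Here $t=(pq/d)^{1/12}\in[d^{-1/12},d^{-1/24}]$ does not depend on $n$. For small $c$, the error $\mathcal E$ is polynomially small throughout $d\le n\le\alpha d$. Theorem 1 places $M_n$ between $S_t(n)-\mathcal E$ and $S_{-t}(n)+\mathcal E$.

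By Lemma 3(b), $\log\kappa$ is $O(\alpha^3)$-Lipschitz in $\log n$ on the relevant range. We may therefore replace the sums of $S_{\pm t}(n)/n$ by integrals at cost $o(1)$. These integrals telescope, and $\kappa(d)\asymp1$, so

$$P(\alpha)=\log\frac{\kappa(d)}{\kappa(\alpha d)}+o(1)=-\log\kappa(\alpha d)+O(1).\tag{17}$$

**Upper bounds on $\kappa$.** Put $M=\lfloor\alpha/2\rfloor$. Suppose that the coordinates of $h_\theta$ can be approximated from a space of $M$ functions with total squared $L^2$ error $\delta$. Then $\sum_{j>dM}s_j\le\delta$, and Lemma 3(d) gives $\kappa_\theta(\alpha d)\le2\delta$. We apply this in three ways. Bounded values of $\alpha$ are absorbed in the constants.

(a) The map $h_\theta$ is 1-Lipschitz and positively homogeneous. Partition the sphere into $M$ cells of diameter $O_q(M^{-1/(q-1)})$, and use the functions $\|z\|\mathbf 1\{z/\|z\|\in\text{cell}\}$. This gives $\delta\lesssim_qM^{-2/(q-1)}$, and (17) proves (a).

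(b) For $L=1$, use $\|z\|$ times the spherical harmonics of degree at most $K\asymp_qM^{1/(q-1)}$. Then $\delta\lesssim_q\sum_{k>K}k^{-4}\lesssim K^{-3}$, which matches (16) and proves the first claim.

For the second claim, let $q\ge\alpha$. If $q$ exceeds a large constant, then (15) with $j=2$ and $j'=4$, without the term $cD/n$, gives $\kappa(\alpha d)\gtrsim1$. Otherwise $\alpha$ is bounded and the same conclusion holds. Now apply (17).

(c) For $L\ge2$, let $H(z)$ be the output of layer $L-1$. Since $\mathbb E\|H\|^2\le1$, the set $\{w^\top H:\|w\|\le1\}$ is an ellipsoid in $L^2$ of Gaussian width at most one. By Sudakov's minoration, it is covered by $M$ balls of squared radius $O(1/\log M)$.

The ReLU is a contraction, and the squared row norms of $W_L$ sum to at most one. So the positive parts of the $M$ centers span a space with $\delta\lesssim1/\log M$. Thus $\kappa(\alpha d)\lesssim1/\log\alpha$ for every filter size, and (17) proves (c). ∎
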